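# A short proof of the complexity bounds for the line search CLS

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search `CLS` of Neumaier and Kimiaei needs a uniformly bounded number of function values along a ray, provided that the gradient is Lipschitz continuous and the initial and maximal step sizes lie in a prescribed scaled range. We give a short, self-contained proof that follows a single ratio instead of counting the phases of the search. For directions satisfying the bounded angle condition, we deduce the complexity $\mathcal O(\varepsilon^{-2})$ for functions bounded below. This improves to $\mathcal O(\log\varepsilon^{-1})$ under the Polyak–Łojasiewicz condition, or when the iterates are bounded and the only stationary point is a strong local minimizer. The original statements need four corrections, concerning an exit test, two terms in one explicit bound, and boundedness of the iterates. Examples show that the statements fail without them.

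**Keywords** Unconstrained optimization · Goldstein quotient · line search · complexity

**AMS Subject Classification:** primary 90C30.

## 1 Introduction

Descent methods for the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

spend their function evaluations in line searches. A bound on the number of iterations therefore yields a complexity bound only when the cost of each line search is known. Cartis et al. [2] obtained such bounds for gradient-related methods with a line search of the type introduced by Goldstein [4]. Fridovich-Keil & Recht [3] counted the evaluations of a Wolfe line search based on bracketing and bisection. Bisection at the geometric mean was analyzed by Oliveira & Takahashi [10] for the Armijo condition and by Jin et al. [5] for the Wolfe conditions.

The line search `CLS`, which goes back to Neumaier & Azmi [7], combines interpolation, extrapolation and geometric bisection. The main result of Neumaier & Kimiaei [8, Theorem 3] bounds its cost along a ray by explicit constants. From this they derive complexity bounds for descent methods [8, Theorem 4].

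Theirs is the only earlier proof known to us. It counts the iterations of each phase, computes the width of the first bracket in each case, and inserts that width into an estimate for the bisection phase. The application to descent methods also uses divided differences and a convergence theorem from [9].

**What is new.** We prove both theorems directly from the Lipschitz condition.

- We do not determine when the first bracket appears or how wide it is. If the search starts too short, one ratio decreases at a guaranteed rate, whether the search extrapolates or bisects. If it starts too long, all trial steps stay in a fixed interval. Both cases end in the same one-line contradiction.
- The proof covers first brackets produced by an interpolated or truncated step. For these, the width asserted in [8, (36)] need not be correct.
- No divided differences and no outside convergence theorem are needed.

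Two ingredients of our proof of Theorem 1 are already in [8]: the Lipschitz estimate for the Goldstein quotient, and the halving of the logarithmic width of a bracket (see also [5, 10]). Both are proved again here.

Taken literally, the statements in [8] are false. We make the following four corrections, justified in Section 4, and otherwise keep all conclusions and constants.

1. The exit at the maximal step size must apply when the step is too short. The printed algorithm applies it when the step is too long.
2. The term $M_E$ in Theorem 1(i) must be replaced by $\max(M_E,0)$.
3. The same bound needs one more evaluation when the first interpolation enlarges the step by less than the extrapolation factor.
4. Uniqueness of the stationary point gives the logarithmic bound only under a further hypothesis. We assume bounded iterates, which follows from the sublevel set hypothesis of [8, Theorem 4(ii)].

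All references to [8] are to the manuscript dated August 15, 2023. We have not compared it with the journal version.

## 2 The line search

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Our standing assumption is:

**(L)** $f:\mathbb R^n\to\mathbb R$ has a gradient $g$ satisfying $\|g(x)-g(y)\|_*\le\gamma\|x-y\|$ for all $x,y$, where $\gamma>0$.

As in the complexity theorems of [8], the search path is a ray $x+\alpha p$ with $\nu:=-g(x)^Tp>0$.

### 2.1 The `CLS` algorithm

The **Goldstein quotient** is

$$\mu(\alpha):=\frac{f(x)-f(x+\alpha p)}{\alpha\nu}\quad(\alpha>0),\qquad \mu(0):=1.$$

Fix $0<\beta<\frac14$, $Q>1$ and $0<\kappa<\lambda<\infty$. The search aims at the **sufficient descent condition**

$$\mu(\alpha)\,|\mu(\alpha)-1|\ge\beta, \tag{1}$$

and its initial and maximal step sizes are required to satisfy

$$\frac{\kappa\nu}{\|p\|^2}\le\alpha_{\rm init}\le\alpha_{\max}\le\frac{\lambda\nu}{\|p\|^2}. \tag{2}$$

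**Algorithm 1 (`CLS`).** Start with the **bracket** $a=0$, $b=\infty$ and the **trial** $\alpha=\alpha_{\rm init}$. Repeat:

1. Evaluate $\mu(\alpha)$. Return $\alpha$ if (1) holds, or if $\mu(\alpha)>\frac12$ and $\alpha=\alpha_{\max}$.
2. If $\mu(\alpha)>\frac12$, put $a=\alpha$. Otherwise put $b=\alpha$.
3. Choose the next trial by the first rule that applies:
   - **interpolation:** $\alpha/(2-2\mu(\alpha))$, if $a=0$, or if $\alpha$ was the first trial and $\mu(\alpha)<1$;
   - **extrapolation:** $Q\alpha$, if $b=\infty$;
   - **bisection:** $\sqrt{ab}$.
4. If the new trial exceeds $\alpha_{\max}$, replace it by $\alpha_{\max}$.

This is [8, Algorithm 1] with correction 1.

Condition (1) holds whenever $\mu'\le\mu(\alpha)\le\mu''$, where

$$\mu':=\tfrac12\big(1-\sqrt{1-4\beta}\big),\qquad \mu'':=1-\mu'>\tfrac12 .$$

A rejected trial is therefore either **long**, with $\mu(\alpha)<\mu'$, or **short**, with $\mu(\alpha)>\mu''$ and $\alpha<\alpha_{\max}$. Short trials become $a$, and long trials become $b$.

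Interpolation enlarges a short trial and reduces a long one, and always $a<\alpha_{\max}$. Hence every new trial lies strictly between $a$ and $b$, and the brackets are nested.

### 2.2 The Goldstein quotient

Multiplying $p$ by $t>0$ and dividing all step sizes by $t$ changes neither the points visited, nor their quotients, nor condition (2). Taking $t=\nu/\|p\|^2$, we may assume that

$$\nu=\|p\|^2,\qquad \kappa\le\alpha_{\rm init}\le\alpha_{\max}\le\lambda. \tag{3}$$

Since $\mu(\alpha)=-\nu^{-1}\int_0^1 g(x+s\alpha p)^Tp\,ds$, assumption (L) now gives

$$|\mu(\alpha)-\mu(\alpha')|\le\frac\gamma2\,|\alpha-\alpha'|\quad(\alpha,\alpha'\ge0),\qquad\text{in particular}\quad 2|1-\mu(\alpha)|\le\gamma\alpha. \tag{4}$$

## 3 Complexity results

### 3.1 The cost of one line search

The constants of [8] are

$$L_E:=\left\lceil\frac{\log(Q\lambda/\kappa)}{\log Q}\right\rceil,\qquad M_E:=\left\lceil\log_2\frac{\gamma\lambda\log Q}{2\mu''-2\mu'}\right\rceil,$$

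$$L_Q:=\left\lceil\frac{\log(\gamma\lambda)}{\log(2-2\mu')}\right\rceil,\qquad M_Q:=\left\lceil\log_2\frac{\gamma\lambda\log(\gamma\lambda)}{2\mu''-2\mu'}\right\rceil .$$

The last two occur only in case (ii) below, where $\gamma\lambda>1$. Put $\theta:=1$ if $\mu(\alpha_{\rm init})<1-\frac1{2Q}$, and $\theta:=0$ otherwise.

**Theorem 1** *Assume (L), $\nu>0$ and (2). Then the number $N$ of function evaluations made by Algorithm 1, including the first and the last trial, is bounded in terms of $Q,\beta,\kappa,\lambda,\gamma$ alone:*

*(i) If $\mu(\alpha_{\rm init})>\mu''$, then $N\le L_E+\max(M_E,0)+\theta$.*

*(ii) If $\mu(\alpha_{\rm init})<\mu'$, then $N\le L_Q+M_Q$.*

*(iii) In all other cases, $N=1$.*

*Proof* In case (iii), the first trial satisfies (1). For the other cases, assume (3) and put

$$(L,M,R):=\begin{cases}(L_E+\theta,\ \max(M_E,0),\ Q)&\text{in case (i)},\\ (L_Q,\ M_Q,\ \gamma\lambda)&\text{in case (ii)}.\end{cases}$$

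Here $L\ge1$ and $M\ge0$. Indeed, in case (ii), (4) gives $R>2\mu''>1$, hence $R\log R\ge R-1>\mu''-\mu'$ and $M_Q\ge0$.

Suppose that the first $L+M$ trials are all rejected. We claim that after $L$ trials,

$$0<a<b\le Ra. \tag{5}$$

Given (5), the next $M$ trials are bisections, each of which halves $\log(b/a)$. For the resulting bracket, (4) and $b-a\le b\log(b/a)$ give the contradiction

$$\mu''-\mu'<\mu(a)-\mu(b)\le\frac\gamma2(b-a)\le\frac{\gamma\lambda}2\log\frac ba\le\frac{\gamma\lambda\log R}{2^{M+1}}\le\mu''-\mu'.$$

It remains to prove (5).

*Case (i).* Consider the ratio

$$\rho:=\frac{\min(b,\,Q\alpha_{\max})}{a}.$$

It never increases, and after the first trial $\rho\le Q\lambda/\kappa\le Q^{L_E}$. Every trial after the first $1+\theta$ is either a bisection, or has the form $\min(ta,\alpha_{\max})$ with $t\ge Q$ and is made while $b=\infty$.

A rejected bisection replaces $\rho$ by $\sqrt\rho$. A rejected trial of the second kind divides $\rho$ by at least $Q$: if it is short, it multiplies $a$ by $t$, and if it is long, it makes $b\le\alpha_{\max}$. Either way, a bound $\rho\le Q^j$ with $j\ge2$ improves to $\rho\le Q^{j-1}$.

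Thus $\rho\le Q$ after $L_E+\theta$ trials. Since $a<\alpha_{\max}$, this forces $b/a=\rho\le Q$.

*Case (ii).* By (4), interpolation from a long trial $\alpha$ produces

$$\frac1\gamma\le\frac{\alpha}{2-2\mu(\alpha)}<\frac{\alpha}{2-2\mu'}.$$

If the first $L_Q$ trials were all long, the next would be at least $1/\gamma$ and also less than $\lambda(2-2\mu')^{-L_Q}\le1/\gamma$. So one of them is short. The first short trial arises by interpolation, and therefore $1/\gamma\le a<b\le\lambda$ from then on. $\square$

### 3.2 The cost of a descent method

Let $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell$, where Algorithm 1 computes $\alpha_\ell$. Write $f_\ell:=f(x^\ell)$ and $g^\ell:=g(x^\ell)$. If a stationary point is reached, we regard the sequence as constant from there on. At every other iterate, we require the **bounded angle condition**

$$p^\ell\ne0,\qquad -(g^\ell)^Tp^\ell\ge\delta\,\|g^\ell\|_*\|p^\ell\|, \tag{6}$$

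with a fixed $\delta>0$. If $p^0$ is merely a descent direction, apply what follows from $x^1$ on.

A **strong local minimizer** is a stationary point near which $f$ is twice continuously differentiable and at which the Hessian is positive definite.

**Theorem 2** *Assume (L) and (6), and let every line search satisfy (2) with the same $Q,\beta,\kappa,\lambda$. Let $N_\varepsilon$ be the number of function evaluations needed to obtain an iterate with $\|g^\ell\|_*\le\varepsilon$.*

*(i) If $f$ is bounded below, then $N_\varepsilon=\mathcal O(\varepsilon^{-2})$.*

*(ii) If the iterates are bounded, in particular if $\{x\mid f(x)\le f_0\}$ is bounded, then they have an accumulation point, and every accumulation point is stationary.*

*(iii) We have $N_\varepsilon=\mathcal O(\log\varepsilon^{-1})$ under either of the following hypotheses:*

- *(a) the iterates are bounded, and $f$ has a strong local minimizer $\widehat x$ and no other stationary point;*
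- *(b) $\widehat f:=\inf f$ is finite, and for some $\omega>0$ the Polyak–Łojasiewicz condition $\frac12\|g(x)\|_*^2\ge\omega(f(x)-\widehat f)$ holds for all $x$.*

*Proof* By Theorem 1, it suffices to count iterations. Consider one line search, normalized by (3), and let $\alpha$ be the step it returns. If (1) holds, then $\mu(\alpha)>0$, and (4) gives

$$\alpha\mu(\alpha)\ge\frac2\gamma\,|1-\mu(\alpha)|\,\mu(\alpha)\ge\frac{2\beta}\gamma.$$

Otherwise $\alpha\mu(\alpha)>\alpha_{\max}/2\ge\kappa/2$. The decrease in $f$ is $\alpha\mu(\alpha)\nu$, and $\nu=\nu^2/\|p\|^2\ge\delta^2\|g^\ell\|_*^2$ by (6). Hence

$$f_\ell-f_{\ell+1}\ge c\,\|g^\ell\|_*^2,\qquad c:=\delta^2\min(2\beta/\gamma,\ \kappa/2). \tag{7}$$

(i) Summing (7) shows that at most $(f_0-\inf f)/(c\varepsilon^2)$ iterates have $\|g^\ell\|_*>\varepsilon$.

(ii) The decreasing sequence $f_\ell$ is bounded, so $g^\ell\to0$ by (7). Compactness and the continuity of $g$ give the assertion.

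(iii) In both cases there is an $\omega>0$ such that, for all $\ell$ from some $\ell_0$ on,

$$0\le f_\ell-\widehat f\le\frac{\|g^\ell\|_*^2}{2\omega}. \tag{8}$$

Under (b) this is the hypothesis. Under (a), put $\widehat f:=f(\widehat x)$. Part (ii) shows that $x^\ell\to\widehat x$, so $f_\ell\downarrow\widehat f$. Near $\widehat x$ we have $f(x)-\widehat f\le\frac\gamma2\|x-\widehat x\|^2$ by (L), and $\|g(x)\|_*\ge\sigma\|x-\widehat x\|$ for some $\sigma>0$ because the Hessian is nonsingular. This gives (8) with $\omega=\sigma^2/\gamma$.

By (7) and (8), $f_{\ell+1}-\widehat f\le(1-2c\omega)(f_\ell-\widehat f)$ for $\ell\ge\ell_0$. Consequently

$$c\,\|g^\ell\|_*^2\le f_\ell-\widehat f\le e^{-2c\omega(\ell-\ell_0)}(f_{\ell_0}-\widehat f),$$

which proves (iii). $\square$

Inequality (7) expresses efficiency in the sense of Warth & Werner [12]. Its first constant is that of [8, Theorem 2], and the direct derivation by multiplying two inequalities also appears in Shabani & Breuß [11, Theorem 1]. The second constant accounts for the exit at $\alpha_{\max}$. The arguments after (7) are standard; for the last one see Karimi et al. [6, Theorem 1].

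## 4 Examples

These examples justify the four corrections and are not used in the proofs. In the first two, $n=1$, $x=0$, $p=1$ and $\kappa=\alpha_{\rm init}=1$, so that $\nu=1$.

**Example 1 (corrections 1 and 2).** Let $f(x)=-x+\gamma x^2/2$ with $0<\gamma<\mu'$, and let $\alpha_{\max}=\lambda=2$. Then $\mu''<\mu(\alpha)<1$ for $0<\alpha\le2$, so no admissible step satisfies (1). The algorithm printed in [8] exits at $\alpha_{\max}$ only if $\mu(\alpha_{\max})\le\frac12$, and so it repeats the trial $\alpha=2$ forever.

Moreover, $L_E+M_E\to-\infty$ as $\gamma\to0$. Hence $L_E+M_E$ cannot bound the number of evaluations, whatever exit test is used.

**Example 2 (correction 3).** Let

$$f(x)=-x+\tfrac14\big(1-\cos\tfrac{\pi x}2\big),\qquad\gamma=\frac{\pi^2}{16},\qquad\beta=0.19,\qquad Q=\lambda=\alpha_{\max}=2.1 .$$

Then $L_E=2$. Also $M_E=0$, because $\gamma\lambda\log Q=0.961\ldots$ and $2\mu''-2\mu'=0.979\ldots$

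We have $\mu(1)=\mu(2)=\frac34>\mu''=0.744\ldots$, and $\frac34\cdot\frac14<\beta$. The first trial $\alpha=1$ is thus rejected. Interpolation gives $\alpha=2$, which is rejected as well. Therefore $N\ge3>L_E+M_E$. Here $\theta=1$, so the bound of Theorem 1(i) is attained.

**Example 3 (correction 4).** The polynomial $F(u,v)=u^2+v^2(1+u)^3$ is a well-known example [13] of a phenomenon studied by Calvert & Vamanamurthy [1]. Its only stationary point is a strong local minimizer at the origin, yet $F(-2,3)=-5<F(0,0)$. Using the Euclidean norm, put

$$f(x):=F(2\arctan x_1,\ 2\arctan x_2).$$

Then $f$ and its first and second derivatives are bounded. The origin is the only stationary point of $f$, and it is a strong local minimizer.

Start a method as in Theorem 2 at a point with $f_0=-5$. On the compact set $\{F\le-5\}\cap[-\pi,\pi]^2$, the gradient of $F$ is bounded away from zero. The chain rule therefore gives

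$$\|g^\ell\|\ge\frac{c_1}{1+\|x^\ell\|^2}$$

for some $c_1>0$. By (2), each step has length at most $\lambda\|g^\ell\|$, so $\|x^\ell\|=\mathcal O(\ell+1)$. Hence $\|g^\ell\|\ge c_2(\ell+1)^{-2}$ for some $c_2>0$, and $N_\varepsilon$ grows at least like $\varepsilon^{-1/2}$. Thus boundedness of the iterates cannot be dropped from Theorem 2(iii)(a), even if $f$ is bounded below.
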